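\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Ima}{Im}
\newcommand{\K}{\mathcal K}
\newcommand{\C}{\mathcal C}
\newcommand{\LL}{\mathbb L}
\newcommand{\R}{\mathbb R}
\numberwithin{equation}{section}

\begin{document}

\title{Damping cannot make the semi-smooth Newton method polynomial\\ on generalized simplicial cones of fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove two lower bounds for the semi-smooth Newton method on the conic projection equations of Armijo, Bello-Cruz and Haeser. The first concerns the projection of a point $p$ onto $M\K$, where $\K$ is a product of three second-order cones of dimension three and $M$ is injective. For every $N$ we give rational data with $O(\log N)$ bits such that the method, started at $M^*p$, has relative error above $1/200$ throughout its first $N$ iterations. This holds for every choice of stepsizes in $[0,1]$ and of generalized Jacobians. The iteration count is thus exponential in the input length in dimension nine, which cannot happen for the nonnegative orthant in any fixed dimension. The second bound allows arbitrary directions. We construct a linear program with $2n$ constraints and $O(n)$-bit entries, and a strongly stationary point from which halving the residual takes at least $2^{n-3}$ steps. Here we assume only that the residual grows by at most a factor $2^n$ at the iterates and, for each step, either at its midpoint or in its linear model.
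\end{abstract}

\section{Introduction}

We consider the conic programming problem
\begin{equation}\label{ncp}
\begin{array}{cl}
\min & f(x)\\
\text{s.t.} & g(x)\in\K,
\end{array}
\end{equation}
with smooth $f$ and $g$ and a closed convex cone $\K$. Following Robinson's normal equations \cite{Rob}, Armijo, Bello-Cruz and Haeser \cite{ABH} write its KKT conditions as the \emph{conic projection equations}
\begin{equation}\label{H}
H(x,\lambda)=\begin{pmatrix}H^{\rm opt}(x,\lambda)\\ H^{\rm feas}(x,\lambda)\end{pmatrix}
:=\begin{pmatrix}\nabla f(x)-(Dg(x))^*\Pi_{\K^*}(\lambda)\\ g(x)-\Pi_{\K^*}(\lambda)+\lambda\end{pmatrix}=0.
\end{equation}
Their Algorithm~1 is a semi-smooth Newton method with two global safeguards. A backtracking linesearch on $\theta:=\frac12\|H\|^2$ selects a stepsize in $(0,1]$, and an escape step is tried at stationary points of $\theta$. The convergence theorem in \cite{ABH} is local, and the treatment of \emph{strongly stationary} points, where the escape step is unavailable, is left open. We ask how much better linesearches and better escape rules could achieve.

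A central instance in \cite{ABH} is the projection of a point $p$ onto a generalized simplicial cone $M\K$, with $\K$ symmetric. It leads to the equation
\begin{equation}\label{G}
G(z):=(M^*M-\Id)\Pi_\K(z)+z-M^*p=0,
\end{equation}
whose solution $\bar z$ gives $\Pi_{M\K}(p)=M\Pi_\K(\bar z)$. For injective $M$ the underlying problem is a strongly convex quadratic program and every Newton matrix is invertible.

For one second-order cone, full Newton steps on \eqref{G} converge globally when $M^*M$ is close to the identity \cite{BFNP}. In general, full semi-smooth Newton steps can cycle, as shown in \cite{BFNP} for a related equation and in \cite{BG} for linear complementarity problems. The closest lower bound we know for a damped method is that of Dussault, Frappier and Gilbert \cite{DFG}, who show that a class of stepsize rules for the Newton-min algorithm can need $n$ iterations in dimension $n$. For $\K=\R^n_+$, a bound valid for all stepsizes and Jacobians must let the dimension grow: following the piecewise linear Newton path \cite{Kat,Ral} solves \eqref{G} in at most $2^n$ damped steps, whatever the data.

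In smooth optimization, Jarre and Toint \cite{JT} give strictly convex functions on which Newton's method fails with Wolfe or exact linesearches, and \cite{KSJ} gives an example where a linesearch along the Newton direction makes little progress. Lower bounds for broad classes of second-order methods use nonconvex functions built around the iterates \cite{CGT}, or convex functions in high dimension \cite{ASS}. On the positive side, a path-following smoothing Newton method for linear symmetric cone programs has polynomial iteration complexity \cite{DDLZ}.

Our main result is that no damping rule gives such a guarantee for \eqref{G}, even for $\K=(\LL^3)^3\subset\R^9$ (Theorem~\ref{thm:main}). From the starting point $M^*p$, every choice of stepsizes in $[0,1]$ and of generalized Jacobians needs $\Omega(\kappa^{1/5})$ iterations on our instances to reach a fixed relative accuracy, where $\kappa$ is the condition number of $M$. This number is exponential in the length of the input. No merit function enters the statement, so it covers nonmonotone rules and even stepsizes chosen with knowledge of the solution. The construction uses the error made by linearizing a curved constraint, which is also the source of the Maratos effect \cite{Mar}. In that effect a merit function rejects a good step. Here the step may be accepted, and the subsequent Newton directions undo it. We deduce a bound for Algorithm~1 of \cite{ABH} started at the origin with a scalar initial Jacobian (Corollary~\ref{cor:alg}), and show that $\LL^3$ can be replaced by any nonpolyhedral symmetric cone (Corollary~\ref{cor:cones}).

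We then turn to escape rules. For convex $f$ and affine $g$, every stationary point is strongly stationary, so the escape step of \cite{ABH} is never executed (Proposition~\ref{prop:stat}). On a family of linear programs, every method that keeps the residual controlled in the sense of Definition~\ref{def:height} needs exponentially many steps from a suitable strongly stationary point, whichever directions it uses (Theorem~\ref{thm:lp}). The example belongs to the Klee--Minty tradition \cite{KM,Mur} and uses repeated folding as in \cite{BTN}. The idea of counting the segments of any path in an admissible region comes from the work of Allamigeon, Benchimol, Gaubert and Joswig on interior-point methods \cite{ABGJ}. The resulting trade-off between the number of steps and the growth of the residual is optimal up to a logarithmic factor (Proposition~\ref{prop:upper}).

Section~\ref{sec:prel} fixes notation and reduces the iteration to a few variables. Section~\ref{sec:damp} treats damping, Section~\ref{sec:escape} treats escape strategies, and Section~\ref{sec:concl} lists what remains open.

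\section{Preliminaries}\label{sec:prel}

Vector norms are Euclidean and $a_+:=\max\{a,0\}$. We write $\Pi_\K$ for the projection onto $\K$ and $\partial_C$ for the Clarke generalized Jacobian. The second-order cone in $\R^3$ is $\LL^3:=\{z:\|(z_2,z_3)\|\le z_1\}$. For injective $M$, $\kappa(M)$ is the ratio of its largest and smallest singular values. We use two known facts.

\begin{lemma}[Generalized Jacobians of a conic projection; see {\cite[Sec.~2]{ABH}}]\label{lem:V}
Let $\K$ be a closed convex cone. Every $V\in\partial_C\Pi_\K(z)$ is self-adjoint, has eigenvalues in $[0,1]$, and satisfies $Vz=\Pi_\K(z)$.
\end{lemma}

\begin{lemma}[The second-order cone; {\cite{KFF}, \cite[Lem.~3 and~4]{BFNP}}]\label{lem:soc}
Let $z\in\R^3$ with $(z_2,z_3)\neq0$, and let $\sigma_\pm(z):=z_1\pm\|(z_2,z_3)\|$. Then $\frac12\|\Pi_{\LL^3}(z)\|^2=\frac14\sum_\pm(\sigma_\pm)_+^2$, and $\partial_C\Pi_{\LL^3}(z)$ consists of the matrices
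\[
\frac12\sum_\pm\Bigl(v_\pm\nabla\sigma_\pm\nabla\sigma_\pm^T+(\sigma_\pm)_+\nabla^2\sigma_\pm\Bigr),
\]
where $v_\pm=1$ if $\sigma_\pm>0$, $v_\pm=0$ if $\sigma_\pm<0$, and $v_\pm\in[0,1]$ if $\sigma_\pm=0$.
\end{lemma}

\subsection{The damped iteration}

Let $M$ be injective and $Q:=M^*M$. For $V\in\partial_C\Pi_\K(z)$, the matrix $QV+\Id-V$ is invertible. Indeed, if it annihilates $d$, the inner product with $Vd$ gives $Vd=0$, and then $d=0$. By Lemma~\ref{lem:V}, the full Newton step for \eqref{G} leads from $z$ to the \emph{Newton point}
\[
\hat z=(QV+\Id-V)^{-1}M^*p.
\]

\begin{definition}[Damped Newton sequence]
A sequence $(z^k)$ is a \emph{damped Newton sequence} for \eqref{G} if $z^{k+1}=(1-\alpha_k)z^k+\alpha_k\hat z^k$ for all $k$, where $\alpha_k\in[0,1]$ and $\hat z^k$ is the Newton point for some $V\in\partial_C\Pi_\K(z^k)$.
\end{definition}

\begin{lemma}[Reduction to a strongly convex function]\label{lem:red}
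Let $B$ be a linear mapping into the space of $\K$, and let $q$ be a point of that space. Define
\[
Mx:=(x,B^*x),\qquad p:=(q,0),\qquad F(w):=\tfrac12\|w\|^2+\tfrac12\|\Pi_\K(q+Bw)\|^2 .
\]
If $z=q+Bw$, then $G(z)=B\nabla F(w)$, and the Newton point for $V\in\partial_C\Pi_\K(z)$ is $q+B\hat w$, where
\begin{equation}\label{red}
(\Id+B^*VB)(\hat w-w)=-\nabla F(w).
\end{equation}
Moreover, $\|M\Pi_\K(z)-\Pi_{M\K}(p)\|\le\|G(z)\|$ for every $z$.
\end{lemma}

\begin{proof}
We have $Q=\Id+BB^*$, $M^*p=q$ and $\nabla F(w)=w+B^*\Pi_\K(z)$, which gives the formula for $G$. Equation \eqref{red} follows from $(BB^*V+\Id)B=B(\Id+B^*VB)$. For the last claim, let $d:=\Pi_\K(z)-\Pi_\K(\bar z)$. Firm nonexpansiveness gives $\langle d,z-\bar z-d\rangle\ge0$. Hence $\|Md\|^2\le\langle d,G(z)\rangle\le\|Md\|\,\|G(z)\|$.
\end{proof}

\section{A Lower Bound for Arbitrary Damping}\label{sec:damp}

In this section we prove the following theorem and derive two consequences.

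\begin{theorem}[Exponential lower bound in dimension nine]\label{thm:main}
Let $\K=(\LL^3)^3$. For every integer $N\ge1$ there are an injective $M\in\R^{12\times9}$ and a point $p\in\R^{12}$ with the following properties.
\begin{enumerate}
\item The entries of $10M$ and $10p$ are integers of size $O(N^5)$, and $\kappa(M)=\Theta(N^5)$.
\item $G$ is smooth near its unique zero, with invertible Jacobian, and $\Pi_{M\K}(p)\ne0$.
\item Every damped Newton sequence with $z^0=M^*p$ satisfies
\begin{equation}\label{bound}
\|M\Pi_\K(z^k)-\Pi_{M\K}(p)\|>\tfrac1{200}\|\Pi_{M\K}(p)\|,\qquad k=0,\dots,N.
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{Construction of the instance}

Set
\[
L:=100N,\quad \eta:=L^{-2},\quad D:=18L^4,\quad \delta:=\tfrac1{100},\quad \Lambda:=10^7L^5,\quad \tau:=600/\Lambda .
\]
For $u=(t,y,s)\in\R^3$, define $w(u):=(t-1,\;y-t,\;s/10)$ and
\[
z(u):=-\Bigl(6L^2\,(s,4,y),\;\;6L^2\,(s+\eta(1+t),4,y),\;\;\tfrac1{10}(\Lambda t,4,y)\Bigr)\in\R^9 .
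\]
Then $z(u)=q+Bw(u)$, where $q:=z(1,1,0)$ and $B\in\R^{9\times3}$. We take $M$, $p$ and $F$ as in Lemma~\ref{lem:red}. The smallest singular value of $M$ is $1$, and item~1 of the theorem follows by inspection.

Newton's equation is invariant under affine changes of variables, so we work with $u$ in place of $w$. Let $\psi(y):=\sqrt{16+y^2}$ and
\[
r_1:=\psi(y)-s,\quad r_2:=r_1-\eta(1+t),\quad r_3:=\psi(y)-\Lambda t,\quad r_4:=-\psi(y)-\Lambda t.
\]
The iterates will remain in
\[
\Omega:=\{u:\ -1\le t\le2,\ |y|\le2,\ s\ge-1,\ r_1>0\}.
\]
On $\Omega$ the smaller spectral values of the first two blocks of $z(u)$ are negative. By Lemma~\ref{lem:soc}, in a neighborhood of $\Omega$ we have $F=\frac12(t-1)^2+\frac12(y-t)^2+\frac\delta2s^2+\varphi$, where
\begin{equation}\label{phi}
\varphi(u):=\tfrac12\|\Pi_\K(z(u))\|^2=\tfrac D2\bigl[(r_1)_+^2+(r_2)_+^2\bigr]+\tfrac\delta4\bigl[(r_3)_+^2+(r_4)_+^2\bigr].
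\end{equation}
We will use that $|\psi'|\le\frac12$ and $\frac16\le\psi''\le\frac14$ on $[-2,2]$.

The minimizer $\bar u$ of $F$ is explicit. With $\delta':=\delta D/(D+\delta)$, put
\[
\bar y:=\frac1{1+2\delta'},\qquad \bar t:=\frac{1+\bar y}2,\qquad \bar s:=\frac{D\,\psi(\bar y)}{D+\delta}.
\]
At this point $0<r_1<\eta$ and $r_2,r_3,r_4<0$. Using $\psi\psi'=y$, we obtain
\begin{equation}\label{gradsol}
(\varphi_t,\varphi_y,\varphi_s)(\bar u)=\bigl(0,\ \delta'\bar y,\ -\delta'\psi(\bar y)\bigr),
\end{equation}
and hence $\nabla F(\bar u)=0$. Thus $\bar z=z(\bar u)$ is the zero of $G$, and none of its spectral values vanishes. Since $B^*\Pi_\K(\bar z)=-w(\bar u)\neq0$,
\begin{equation}\label{normsol}
0<\|\Pi_{M\K}(p)\|^2=2F(\bar u)\le2F(1,1,\sqrt{17})=0.17<\tfrac14 .
\end{equation}
This proves item~2.

The terms of $\varphi$ have the following roles. The first keeps $s$ close to $\psi(y)$. Since $\psi$ is curved, a long step in $y$ increases $r_1$ and activates the second, nearly parallel, term. These two terms together drive $t$ to negative values and so activate the third. The third holds $t$ near zero, which draws $y$ back, and the linearization errors made by moving $y$ keep it active until $y$ is small. Thus $y$ can approach $\bar y\approx1$ for good only by short steps.

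\subsection{Analysis of one step}

Fix $u\in\Omega$ and $V\in\partial_C\Pi_\K(z(u))$. By Lemma~\ref{lem:soc}, $V$ is determined by numbers $v_i\in[0,1]$ with $v_i=1$ if $r_i>0$ and $v_i=0$ if $r_i<0$. In particular $v_1=1$, and $v_3=1$ whenever $v_4>0$. Let $\hat u=(\hat t,\hat y,\hat s)$ be the Newton point, and let
\[
\ell:=\psi(y)+\psi'(y)(\hat y-y)=\frac{16+y\hat y}{\psi(y)} .
\]
The linearizations of the $r_i$ at $u$ take at $\hat u$ the values
\[
\hat r_1=\ell-\hat s,\quad \hat r_2=\hat r_1-\eta(1+\hat t),\quad \hat r_3=\ell-\Lambda\hat t,\quad \hat r_4=-\ell-\Lambda\hat t .
\]
Write $f_i:=Dv_i\hat r_i$ for $i=1,2$ and $f_i:=\frac\delta2v_i\hat r_i$ for $i=3,4$. By Lemma~\ref{lem:soc} and the identity $(r_i)_+=v_ir_i$, equation \eqref{red} becomes
\begin{align}
\delta\hat s&=f_1+f_2,\label{eqs}\\
2\hat t-1-\hat y&=\eta f_2+\Lambda(f_3+f_4),\label{eqt}\\
(1+\omega)(\hat y-y)&=\hat t-y-\xi,\label{eqy}
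\end{align}
where
\[
\omega:=\psi''(y)\Bigl[Dr_1+D(r_2)_++\tfrac\delta2\bigl((r_3)_+-(r_4)_+\bigr)\Bigr]\ge0,
\qquad \xi:=\psi'(y)(\delta\hat s+f_3-f_4).
\]
Solving \eqref{eqs} for $\hat r_1$ and using $D\eta^2=18$ gives
\begin{equation}\label{r1hat}
\hat r_1=\frac{\delta\ell+Dv_2\eta(1+\hat t)}{D+\delta+Dv_2},\qquad \eta f_2=a(t_0-\hat t),
\end{equation}
with
\[
a:=\frac{18v_2(D+\delta)}{D+\delta+Dv_2},\qquad t_0:=-1+\frac{\delta\ell}{\eta(D+\delta)} .
\]
Note that $0\le a\le18$, and that $a\ge9$ if $r_2>0$.

\begin{lemma}[Invariance of $\Omega$]\label{lem:inv}
We have $|\hat y|\le2$, $|\xi|\le0.08$, $2\le\ell\le5$ and $-1\le t_0\le-0.99$. For every $\alpha\in[0,1]$, the point $u':=(1-\alpha)u+\alpha\hat u$ belongs to $\Omega$, and
\begin{align}
r_1(u')&\ge(1-\alpha)r_1+\tfrac1{12}(y'-y)^2,\label{up1}\\
r_3(u')&\ge(1-\alpha)r_3+\alpha\hat r_3+\tfrac1{12}(y'-y)^2.\label{up3}
\end{align}
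\end{lemma}

\begin{proof}
Let $m:=\max\{2,|\hat y|\}$. By the Cauchy--Schwarz inequality, $|\ell|\le\psi(\hat y)\le3m$. Hence $|t_0+1|$ and $|\ell|/\Lambda$ are at most $m/1000$. By \eqref{eqt} and \eqref{r1hat}, $\hat t$ is the weighted mean of
\begin{equation}\label{mean}
\frac{1+\hat y}2,\qquad t_0,\qquad \frac\ell\Lambda,\qquad-\frac\ell\Lambda
\end{equation}
with weights $2$, $a$, $\frac\delta2\Lambda^2v_3$ and $\frac\delta2\Lambda^2v_4$. Each of these numbers has modulus at most $3m/4$, so $|\hat t|\le3m/4$. Then \eqref{r1hat} gives $|\hat r_1|\le m/4$, whence $|\hat s|\le4m$, and \eqref{eqt} gives $|f_3+f_4|\le30m/\Lambda\le\delta m$. Since $v_3=1$ whenever $v_4>0$,
\[
(1+v_4)(f_3-f_4)=(1-v_4)(f_3+f_4)+2\delta v_4\ell .
\]
Thus $|f_3-f_4|\le4\delta m$, and so $|\xi|\le4\delta m$. By \eqref{eqy}, $\hat y$ is a convex combination of $y$ and $\hat t-\xi$. Therefore $|\hat y|\le\max\{2,0.79m\}$, which forces $m=2$.

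It follows that $|\xi|\le0.08$ and $12/\sqrt{20}\le\ell\le\sqrt{20}$, which gives the bounds on $\ell$ and $t_0$. Now \eqref{mean} yields $-1\le\hat t\le\frac32$. By \eqref{r1hat}, $0<\hat r_1\le\frac12$, so $\hat s>0$. Finally, for $i=1,3$,
\[
r_i(u')=(1-\alpha)r_i+\alpha\hat r_i+\bigl[\psi(y')-\psi(y)-\psi'(y)(y'-y)\bigr],
\]
and the bracket is at least $(y'-y)^2/12$. This proves \eqref{up1}, \eqref{up3} and $r_1(u')>0$. The other inequalities defining $\Omega$ are preserved by convex combinations.
\end{proof}

The next lemma describes the step when the second or the third term of $\varphi$ is active.

\begin{lemma}[Effect of the second and third terms]\label{lem:step}
Let $u$, $\hat u$ and $u'$ be as above.
\begin{enumerate}
\item If $r_2>0$ and $r_3<0$, then $\hat t\le-\frac12$.
\item If $y\ge\frac14$ and $\max\{r_2,r_3\}>0$, then
\begin{equation}\label{hold}
r_3(u')\ge(1-\alpha)r_3+\alpha\tau-\frac\tau{6N}.
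\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
In item~1 we have $v_3=v_4=0$ and $a\ge9$. Hence
\[
\hat t=\frac{1+\hat y+at_0}{2+a}\le\frac{3-0.99a}{2+a}\le-\frac12 .
\]

For item~2 we first bound $\hat r_3$. If $\hat t\le0$, then $\hat r_3\ge\ell\ge2$. If $\hat t>0$, then $f_4\le0$, and \eqref{eqt} gives
\[
\frac3\tau\,v_3\hat r_3=\Lambda f_3\ge2\hat t-1-\hat y+a(\hat t-t_0)\ge-3+0.99a .
\]
In both situations, $\hat r_3\ge\tau$ if $r_2>0$, and $\hat r_3\ge-\tau$ if $r_3>0$.

\medskip\noindent\textbf{Case 1:} $r_2>0$. Then \eqref{hold} follows directly from \eqref{up3}.

\medskip\noindent\textbf{Case 2:} $r_2\le0<r_3$. Here $r_1\le3\eta$ and $(r_3)_+-(r_4)_+\le2\psi(y)$, so $1+\omega\le14L^2$. Also, $\hat t=(\ell-\hat r_3)/\Lambda\le0.01$. By \eqref{eqy},
\[
y-\hat y\ge\frac{0.25-0.01-0.08}{14L^2}\ge\frac1{100L^2}.
\]
With $\gamma:=(500L^2)^{-2}$ we obtain
\[
\tfrac1{12}(y'-y)^2\ge\gamma\alpha^2\ge2\alpha\tau-\tau^2/\gamma .
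\]
Since $\tau/\gamma=0.15/N$, inequality \eqref{up3} and $\hat r_3\ge-\tau$ give \eqref{hold}.
\end{proof}

\subsection{Proof of the lower bound}

We allow any starting point in the box
\[
U:=[-1,2]\times[-2,2]\times[-1,3]\subset\Omega .
\]
It contains $(1,1,0)$, which corresponds to $M^*p$, and $r_1\ge1$ on $U$. By Lemmas~\ref{lem:red} and~\ref{lem:inv}, a damped Newton sequence starting in $z(U)$ has the form $z^k=z(u^k)$ with $u^k\in\Omega$. We write $r_i^k:=r_i(u^k)$.

\begin{proposition}[Location of the first $N$ iterates]\label{prop:trap}
If $u^0\in U$ and $0\le k\le N$, then
\[
y^k\le\tfrac12,\qquad\text{or}\qquad r_1^k\ge4\eta,\qquad\text{or}\qquad r_3^k\ge\tau/3 .
\]
\end{proposition}

\begin{proof}
Suppose that $y^k>\frac12$. Note that on $\Omega$ the inequality $r_1\ge4\eta$ implies $r_2>0$.

\medskip\noindent\textbf{(i) The second term becomes active.}
There is $j\le k$ such that $r_1^j\ge40\eta$ and $y^l>\frac14$ for $j\le l\le k$. If $y^l>\frac14$ for all $l\le k$, take $j=0$. Otherwise, consider the last index before $k$ with $y^l\le\frac14$. Some later index $j\le k$ satisfies $y^j-y^{j-1}\ge1/(4N)$, and \eqref{up1} gives $r_1^j\ge1/(192N^2)\ge40\eta$.

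\medskip\noindent\textbf{(ii) It stays active while $r_3<0$.}
Let $i$ be the first index in $\{j,\dots,k\}$ with $r_3^i\ge0$, and let $i:=k$ if there is none. We claim that
\[
r_1^l\ge16\eta\bigl(t^l+\tfrac12\bigr),\qquad j\le l\le i .
\]
This holds for $l=j$ because $t^j\le2$. Suppose it holds for some $l<i$. Since $r_3^l<0$, we have $t^l>0$, so $r_1^l>8\eta$ and $r_2^l>0$. Item~1 of Lemma~\ref{lem:step} gives $t^{l+1}+\frac12\le(1-\alpha_l)(t^l+\frac12)$, while \eqref{up1} gives $r_1^{l+1}\ge(1-\alpha_l)r_1^l$. The claim follows. According as $t^i\ge0$ or $t^i<0$, we conclude that
\begin{equation}\label{ati}
r_1^i\ge8\eta\qquad\text{or}\qquad r_3^i\ge4 .
\end{equation}
If $i=k$, we are done. So assume $i<k$, in which case $r_3^i\ge0$.

\medskip\noindent\textbf{(iii) One of the two terms remains active.}
Let $\pi_l:=\prod_{h=i}^{l-1}(1-\alpha_h)$. We show by induction on $l=i,\dots,k$ that
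\begin{equation}\label{ind}
r_1^l\ge\pi_lr_1^i,\qquad r_3^l\ge\pi_lr_3^i+(1-\pi_l)\tau-\frac{(l-i)\tau}{6N}.
\end{equation}
These inequalities imply that $r_1^l\ge4\eta$ or $r_3^l\ge\tau/3$. Indeed, if $\pi_l\le\frac12$, then $r_3^l\ge\tau/2-\tau/6$. If $\pi_l>\frac12$, then \eqref{ati} gives $r_1^l\ge4\eta$ or $r_3^l\ge2-\tau/6$.

Now \eqref{ind} is trivial for $l=i$. If it holds for some $l<k$, then $\max\{r_2^l,r_3^l\}>0$ and $y^l>\frac14$, so \eqref{up1} and \eqref{hold} give \eqref{ind} for $l+1$. The case $l=k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to prove item~3, which we do for every $z^0\in z(U)$. On $\Omega$, formula \eqref{phi} gives
\begin{gather*}
-\varphi_t=D\eta(r_2)_++\tfrac3\tau\bigl((r_3)_++(r_4)_+\bigr),\qquad -\varphi_s=D\bigl(r_1+(r_2)_+\bigr),\\
\varphi_y=\psi'(y)\Bigl[-\varphi_s+\tfrac\delta2\bigl((r_3)_+-(r_4)_+\bigr)\Bigr].
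\end{gather*}
We compare the values at $u^k$ with \eqref{gradsol} in the three cases of Proposition~\ref{prop:trap}. If $r_1^k\ge4\eta$, then $-\varphi_s\ge1$, whereas $-\varphi_s(\bar u)\le0.05$. If $r_3^k\ge\tau/3$, then $-\varphi_t\ge1$, whereas $\varphi_t(\bar u)=0$. If $y^k\le\frac12$, then $\psi'(y^k)\le\frac18$. The bracket in $\varphi_y$ lies between $0$ and $-\varphi_s-\varphi_t$, so in this case
\[
\varphi_y+\tfrac18(\varphi_s+\varphi_t)\le0 .
\]
At $\bar u$ the same expression equals $\delta'(\bar y-\psi(\bar y)/8)\ge0.0099\,(0.98-0.52)>0.0045$.

In every case, some partial derivative of $\varphi$ differs at $u^k$ and $\bar u$ by at least $0.0036$. We have $\nabla\varphi(u)=E^*B^*\Pi_\K(z(u))$, where $E$ is the linear part of $u\mapsto w(u)$, and the columns of $E$ have norm at most $\sqrt2$. Therefore
\begin{equation}\label{abs}
\|M\Pi_\K(z^k)-\Pi_{M\K}(p)\|\ge\|B^*(\Pi_\K(z^k)-\Pi_\K(\bar z))\|\ge\frac{0.0036}{\sqrt2}>\frac1{400}.
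\end{equation}
Together with \eqref{normsol}, this proves \eqref{bound}.
\end{proof}

\begin{remark}
For fixed $N$, the bound \eqref{bound} persists on an open neighborhood of $(M,p,z^0)$. Otherwise, take violating sequences for data converging to $(M,p,z^0)$, and pass to a subsequence along which the first $N$ stepsizes and Jacobians converge. Since $\partial_C\Pi_\K$ has a closed graph, the limit is a damped Newton sequence violating \eqref{bound}.
\end{remark}

\begin{remark}
Small steps do converge on these instances, so a power of $\kappa:=\kappa(M)=\|M\|$ is the correct type of bound. In the variable $w$, the function $F$ is $1$-strongly convex with $\kappa^2$-Lipschitz gradient, and the matrix in \eqref{red} has eigenvalues in $[1,\kappa^2]$. The stepsize $\kappa^{-2}$ thus decreases $F$ by at least $\|\nabla F\|^2/(2\kappa^4)$, and reaches relative error $\varepsilon$ from $z(U)$ in $O(\kappa^4\log(\kappa/\varepsilon))$ iterations.
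\end{remark}

\subsection{Starting at the origin}

The origin is reported in \cite{ABH} to be a good starting point in practice. A lower bound from there must restrict the first Jacobian, because $\partial_C\Pi_\K(0)$ contains the Jacobian at the solution. We allow the scalar choices $\nu\Id$ with $\nu\in[0,1]$. Recall that Algorithm~1 of \cite{ABH} stops when $\|H\|<\texttt{tol}$, and keeps the Newton direction $d$ if it is a descent direction with $\|d\|\ge\texttt{dtol}$.

\begin{corollary}[Lower bound for the primal-dual algorithm]\label{cor:alg}
Let $M$ and $p$ be as constructed above. There is an integer $S=O(N^{25})$ with the following property. Apply Algorithm~1 of \cite{ABH} to \eqref{ncp} with $f(x)=\frac12\|Mx-Sp\|^2$ and $g=\Id$, with any linesearch parameters and with $\texttt{tol},\texttt{dtol}\le1$. Suppose that $\lambda^0=0$ and that the first Jacobian of the projection is scalar. Then $\|H(x^k,\lambda^k)\|\ge1$ for every iterate with $k\le N$, whatever $x^0$ is.
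\end{corollary}

\begin{proof}
\textbf{(i)} First let $S=1$, and consider a damped Newton sequence with $z^0=0$, initial Jacobian $\nu\Id$ and $\alpha_0>0$. The first Newton point is $z(u)$, where $u$ minimizes $\frac12\|w(u)\|^2+\frac\nu2\|z(u)\|^2$. The optimality conditions in $s$ and $y$ give $s=-\vartheta_1\eta(1+t)$ and $y=\vartheta_2t$ with $\vartheta_1,\vartheta_2\in[0,1]$. The condition in $t$ then expresses $t$ as a convex combination of $1$, $0$ and $-1$. Hence $u\in U$.

Since $\partial_C\Pi_\K$ is constant on open rays, induction shows that $z^k=\beta_k\tilde z^{k-1}$ for $k\ge1$. Here $\beta_1=\alpha_0$, $\beta_{k+1}=(1-\alpha_k)\beta_k+\alpha_k\in(0,1]$, and $(\tilde z^k)$ is a damped Newton sequence from $z(u)$ with stepsizes $\alpha_k/\beta_{k+1}$. Thus
\[
G(z^k)=\beta_kG(\tilde z^{k-1})-(1-\beta_k)q .
\]
Let $\mu:=10^{-3}/(1+\|q\|)$, and suppose that $\|G(z^k)\|<\mu$ for some $1\le k\le N$. The second coordinate vanishes on $\Ima(B)$, while $|q_2|=24L^2$. Hence $1-\beta_k<\mu$, and so $\|G(\tilde z^{k-1})\|<2\mu(1+\|q\|)=1/500$. This contradicts \eqref{abs} and Lemma~\ref{lem:red}. As $G(0)=-q$, we obtain $\|G(z^k)\|\ge\mu$ for all $k\le N$. By homogeneity, the bound for general $S$ is $S\mu$.

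\textbf{(ii)} Put $z:=-\lambda$. Moreau's decomposition gives $\Pi_\K(\lambda)=\Pi_\K(z)-z$, and therefore $G(z)=H^{\rm opt}-QH^{\rm feas}$. The Jacobians used by the algorithm are
\[
J=\begin{pmatrix}Q&V-\Id\\ \Id&V\end{pmatrix},\qquad V\in\partial_C\Pi_\K(z).
\]
They are invertible, have norm at most $4\|Q\|$, and lead to the Newton point $(V\hat z,-\hat z)$. So $(-\lambda^k)$ is a damped Newton sequence as long as the algorithm uses Newton directions.

Take $S:=\lceil8\|Q\|^2/\mu\rceil$. If Newton directions were used before iteration $k\le N$, then $\|H(x^k,\lambda^k)\|\ge S\mu/(2\|Q\|)\ge4\|Q\|$. The next Newton direction satisfies $\|d\|\ge1$ and $H^TJd=-\|H\|^2<0$, so it is used as well. The result follows by induction.
\end{proof}

\subsection{Choice of the cone}

Among symmetric cones, the construction requires only that the factors be nonpolyhedral. The first item below is the classical path-following argument \cite{Kat,Ral}, included for comparison.

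\begin{corollary}[Polyhedral and nonpolyhedral symmetric cones]\label{cor:cones}
Let $\C$ be a symmetric cone, and let $\K=\C^3$ have dimension $n$.
\begin{enumerate}
\item If $\C$ is polyhedral, then for every injective $M$ and all $p$ and $z^0$, some damped Newton sequence solves \eqref{G} exactly within $2^n$ steps.
\item Otherwise, for every $N$ there are an injective $M$ with $\kappa(M)=\Theta(N^5)$ and a point $p$ such that \eqref{bound} holds for every damped Newton sequence with $z^0=M^*p$.
\end{enumerate}
\end{corollary}

\begin{proof}
\textbf{(i)} We may assume $\K=\R^n_+$. Then $G$ is a bijection that is affine on each closed orthant. The path $G^{-1}((1-t)G(z^0))$, $t\in[0,1]$, meets each orthant for a closed interval of values of $t$. One damped step with the Jacobian of that orthant leads from any point of this interval to its end.

\textbf{(ii)} The Jordan algebra of $\C$ has a simple ideal of rank at least two. It therefore contains orthogonal primitive idempotents $c_1,c_2$ and an element $c_{12}$ of their joint Peirce space with $c_{12}^2=c_1+c_2$; see \cite[Ch.~IV]{FK}. For a suitable $\beta>0$, the map
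\[
\iota z:=\beta\bigl(z_1(c_1+c_2)+z_2(c_1-c_2)+z_3c_{12}\bigr)
\]
is an isometry of $\R^3$ onto a subalgebra. Let $c_0$ be the unit of the algebra minus $c_1+c_2$. Two eigenvalues of $\iota z-c_0$ are $\beta\sigma_\pm(z)$, the others equal $-1$, and $\Pi_\C(\iota z-c_0)=\iota\Pi_{\LL^3}(z)$.

Let $(z_2,z_3)\ne0$. If no eigenvalue vanishes, both projections are smooth at the points in question. Otherwise exactly one eigenvalue vanishes, and near $\iota z-c_0$ the map $\Pi_\C$ consists of two smooth pieces, selected by the sign of this simple eigenvalue. Both pieces are reached by varying $z_1$. In either case,
\[
\iota^*V\iota\in\partial_C\Pi_{\LL^3}(z)\qquad\text{for all }V\in\partial_C\Pi_\C(\iota z-c_0).
\]
Now replace the three blocks $B_i$ of $B$ and $q_i$ of $q$ by $\iota B_i$ and $\iota q_i-c_0$. This leaves $F$, $\kappa(M)$ and both sides of \eqref{bound} unchanged, and every equation \eqref{red} of the new instance is one of the original instance.
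\end{proof}

\section{Limits of Escape Strategies}\label{sec:escape}

We now allow the direction to change as well. Throughout this section $g(x)=Ax-b$, and we write $\zeta=(x,\lambda)$. The generalized Jacobians of \eqref{H} are
\[
J=\begin{pmatrix}\nabla^2f(x)&-A^*V\\ A&\Id-V\end{pmatrix},\qquad V\in\partial_C\Pi_{\K^*}(\lambda).
\]
Following \cite{ABH}, for a given choice of $J$ we call $\zeta$ \emph{stationary} if $J^*H=0$, and \emph{strongly stationary} if $J^*(H^{\rm opt},0)=J^*(0,H^{\rm feas})=0$. The escape step is executed only at stationary points that are not strongly stationary.

\begin{proposition}[The two notions coincide for convex problems]\label{prop:stat}
If $f$ is convex and $g$ is affine, then every stationary point is strongly stationary.
\end{proposition}

\begin{proof}
Write $H=(h_1,h_2)$ and $W:=\nabla^2f(x)$. Stationarity means that $Wh_1+A^*h_2=0$ and $VAh_1=(\Id-V)h_2$. With $y:=Ah_1+h_2$, the second equation gives $h_2=Vy$ and $Ah_1=(\Id-V)y$. The first then gives
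\[
0=\langle h_1,Wh_1\rangle+\langle y,V(\Id-V)y\rangle .
\]
Both operators are positive semidefinite. Hence $Wh_1=0$ and $VAh_1=V(\Id-V)y=0$, that is, $J^*(h_1,0)=0$. Subtracting this from $J^*H=0$ gives $J^*(0,h_2)=0$.
\end{proof}

\subsection{An exponential lower bound for arbitrary directions}

Some restriction on the steps is necessary, since one unrestricted step can reach the solution. We use the following.

\begin{definition}[Height of a step]\label{def:height}
A step from $\zeta$ to $\zeta'$ has \emph{height at most $h$} if $\|H(\zeta)\|\le h$, $\|H(\zeta')\|\le h$, and at least one of the following holds:
\begin{enumerate}
\item[(a)] $\|H(\frac12(\zeta+\zeta'))\|\le h$;
\item[(b)] $\|H(\zeta)+J(\zeta'-\zeta)\|\le h$ for some generalized Jacobian $J$ at $\zeta$.
\end{enumerate}
\end{definition}

Condition (a) covers every segment in the sublevel set $\{\|H\|\le h\}$, however it was found. Condition (b) covers steps that may jump across regions of large residual. The Newton, regularized and escape directions of \cite{ABH} all satisfy $\|Jd\|\le\|H\|$, the last two because $\|J(J^*J+\mu\Id)^{-1}J^*\|\le1$ for $\mu>0$. With stepsizes in $[0,1]$, these steps therefore have height at most $h$ whenever the residuals at the iterates are at most $h/2$.

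For integers $n\ge3$ and $\Gamma\ge1$, let $\rho:=(100\,n\,\Gamma\,2^n)^{-1}$. Consider the linear program in $x=(x_0,\dots,x_n)$ given by
\begin{equation}\label{lp}
\begin{array}{cl}
\min & c^Tx:=\sum_{i=1}^n2^{n-i}x_i\\[3pt]
\text{s.t.} & g_i^\pm(x):=x_i\mp d_i\ge0,\quad i=1,\dots,n,
\end{array}
\end{equation}
where $d_1:=\rho x_0$ and $d_i:=x_{i-1}-2^{n-i}$ for $i\ge2$. Its entries have $O(n+\log\Gamma)$ bits, and $\|A\|\le2$.

\begin{theorem}[Exponential lower bound for steps of bounded height]\label{thm:lp}
Problem \eqref{lp} has a unique primal-dual solution, which is nondegenerate and strictly complementary. Its merit function $\theta$ has strongly stationary local minimizers with $2^{n-1}$ distinct positive values. One of them, $\zeta^0$, has the following property. Every sequence of steps of height at most $\Gamma\|H(\zeta^0)\|$ that leads from $\zeta^0$ to a point with $\|H\|\le\frac12\|H(\zeta^0)\|$ has at least $2^{n-3}$ steps.
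\end{theorem}

\begin{proof}
Write $\mu_i^\pm:=(\lambda_i^\pm)_+$, $m_i:=\mu_i^++\mu_i^-$, $\nu_i:=\mu_i^+-\mu_i^-$ and $\nu_{n+1}:=0$. The components of $H$ are
\begin{equation}\label{comp}
\rho\nu_1,\qquad 2^{n-i}+\nu_{i+1}-m_i,\qquad g_i^\pm(x)-(-\lambda_i^\pm)_+\qquad(1\le i\le n).
\end{equation}

\noindent\textbf{(i) The solution.}
Take $x_0=x_1=0$ and $x_i=2^{n-i}$ for $i\ge2$. The active constraints are $g_1^+,g_1^-,g_2^-,g_3^+,\dots,g_n^+$, and their $n+1$ gradients are independent. The KKT conditions hold with the positive multipliers $\mu_1^\pm=\frac12$ and $m_i=2^{n-i+1}-1$ for $i\ge2$. This proves the first claim.

\medskip\noindent\textbf{(ii) Strongly stationary points.}
For $e\in\{\pm1\}^n$, put $x_n:=\frac12$, $x_{i-1}:=2^{n-i}+e_ix_i$ for $i=n,\dots,2$, and $x_0:=e_1x_1/\rho$. Then $\frac12\le x_i\le2^{n-i}-\frac12$, $g_i^{e_i}=0$ and $g_i^{-e_i}=2x_i$ for $i\ge1$.

Let $A_e$ consist of the $n$ active rows of $A$. Its kernel is spanned by $\chi:=(1,\rho e_1,\rho e_1e_2,\dots)$. We have $c^T\chi=\rho\,n_e$, where $n_e:=\sum_ie_1\cdots e_i2^{n-i}$ runs through all odd integers of modulus less than $2^n$. Let $m\in\R^n$ minimize $\|c-A_e^*m\|$, so that
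\[
c-A_e^*m=\rho\,n_e\,\chi/\|\chi\|^2 .
\]
The last $n$ components show that $|m_i-2^{n-i}|\le|m_{i+1}|+\rho^22^n$, with $m_{n+1}:=0$. Downward induction gives $m_i\ge1-n\rho^22^n>0$.

Set $\lambda_i^{e_i}:=m_i$ and $\lambda_i^{-e_i}:=-2x_i$. At this point $H^{\rm feas}=0$. Near it, $H$ is affine and $H^{\rm opt}$ depends only on the $\lambda_i^{e_i}$, which minimize its norm. The point is thus a strongly stationary local minimizer of $\theta$, with $\|H\|=\rho|n_e|/\|\chi\|$. Since $\|\chi\|^2=1+n\rho^2$ does not depend on $e$, there are $2^{n-1}$ values. Let $\zeta^0$ be the point with $e=(1,\dots,1)$, and put
\[
\varepsilon:=\|H(\zeta^0)\|=\rho(2^n-1)/\|\chi\|,\qquad h:=\Gamma\varepsilon\le1/(100n).
\]

\noindent\textbf{(iii) Inactive constraints stay almost inactive.}
Consider a step from $\zeta$ to $\zeta'$ of height at most $h$, and a component $\lambda_\circ\le-\frac12$ of $\lambda$. Under (b), the linearization error in the corresponding component of $H^{\rm feas}$ has modulus $(\lambda'_\circ)_+$. Under (a), the value of that component at the midpoint differs from the mean of its end values by $\frac12\min\{|\lambda_\circ|,(\lambda'_\circ)_+\}$. In either case the quantity is at most $2h$. Since $4h<\frac12$, we obtain $(\lambda'_\circ)_+\le4h$.

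\medskip\noindent\textbf{(iv) The step changes $\nu_1$ by at most $3$.}
From \eqref{comp} and $|\nu_i|\le m_i$, downward induction gives $m_i\le2^{n-i+1}-1+(n-i+1)h$, and then $m_i\ge1-nh>0$. Thus one of $\lambda_i^\pm$ is positive, and \eqref{comp} yields $\bigl|x_i-|d_i|\bigr|\le h$.

Let $k_1$ be an integer nearest to the value of $d_1$ at $\zeta$, and let $k_i:=|k_{i-1}|-2^{n-i}$ for $i\ge2$. Then $|d_i-k_i|\le\frac12+nh$. Suppose that $k_i\ne0$, and let $e_i$ be its sign. Then $e_id_i\ge0.49$, so $g_i^{-e_i}\ge0.98-h$ and $\lambda_i^{-e_i}\le-\frac12$. By (iii), $\mu_i^{-e_i}\le4h$ at both $\zeta$ and $\zeta'$. Since $e_i\nu_i=m_i-2\mu_i^{-e_i}$,
\begin{equation}\label{rec}
|e_i\nu_i-2^{n-i}-\nu_{i+1}|\le9h\qquad\text{at both $\zeta$ and $\zeta'$.}
\end{equation}
In particular, $|\nu_i-\nu_i'|\le|\nu_{i+1}-\nu_{i+1}'|+18h$. If no $k_i$ vanishes, this gives $|\nu_1-\nu_1'|\le18nh$.

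Otherwise, let $j$ be the first index with $k_j=0$. The subsequent terms, if any, are $k_{j+1}=-2^{n-j-1}$ and $k_i=2^{n-i}$ for $i\ge j+2$. By \eqref{rec}, $\nu_{j+1}\le1-2^{n-j}+9(n-j)h$ at both points. Hence $|\nu_j|\le m_j\le1+9(n-j+1)h$ at both points. Applying \eqref{rec} for $i<j$, we conclude that $|\nu_1-\nu_1'|\le2+18nh\le3$.

\medskip\noindent\textbf{(v) Counting the steps.}
At $\zeta^0$ we have $\rho\nu_1=\varepsilon/\|\chi\|\ge0.99\,\varepsilon$, and at the final point $\rho\nu_1\le\varepsilon/2$. So $\nu_1$ decreases by at least $0.48(2^n-1)$. This takes at least $0.16(2^n-1)\ge2^{n-3}$ steps.
\end{proof}

The choice $\Gamma=2^n$ gives the statement in the abstract. Multiplying $b$ and $c$ by a common positive factor rescales both $\zeta$ and $H$, so the smallness of $\|H(\zeta^0)\|$ plays no role.

\subsection{Sharpness of the trade-off}

The next result bounds the number of segments that an ideal escape strategy would need. It asserts the existence of a path and does not provide an algorithm.

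\begin{proposition}[Short paths of bounded residual]\label{prop:upper}
Let $f(x)=c^Tx$, let $\K$ be any closed convex cone, and let $H(\bar\zeta)=0$. Put $\varepsilon:=\|H(\zeta^0)\|>0$ and $R:=\|\zeta^0-\bar\zeta\|$. For every integer $N\ge1$ there is a polygonal path from $\zeta^0$ to $\bar\zeta$ with $N$ segments on which
\[
\|H\|\le2\varepsilon+\frac{1+\|A\|}{2N}\sqrt{R\varepsilon}.
\]
\end{proposition}

\begin{proof}
Let $P(\zeta):=(x,\Pi_{\K^*}(\lambda))$ and $T(x,\mu):=(-A^*\mu,Ax)$. Then $T$ is skew and
\[
H(\zeta)=(T-\Id)P(\zeta)+\zeta+(c,-b).
\]
The map $\zeta\mapsto(P(\zeta),H(\zeta))$ is a bijection onto the graph of the maximal monotone operator $T+(c,-b)+\mathcal N$, where $\mathcal N$ is the normal cone mapping of the range of $P$. By Minty's theorem \cite{Min}, $Y:=P+(R/\varepsilon)H$ is a bijection of the whole space. Also, $\|Y(\zeta^0)-Y(\bar\zeta)\|\le2R$.

Choose $\zeta^1,\dots,\zeta^N=\bar\zeta$ so that the points $Y(\zeta^j)$ are equally spaced on a segment. Differences between any two points satisfy $\langle\Delta P,\Delta H\rangle=\langle\Delta P,\Delta\zeta-\Delta P\rangle\ge0$. Comparison with $\bar\zeta$ therefore gives $\|H(\zeta^j)\|\le2\varepsilon$. For consecutive points,
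\[
\langle\Delta P,\Delta\zeta-\Delta P\rangle\le\frac{\varepsilon}{4R}\|\Delta Y\|^2\le\frac{R\varepsilon}{N^2}.
\]
Let $\zeta=(1-\alpha)\zeta^j+\alpha\zeta^{j+1}$ and $v:=P(\zeta)-(1-\alpha)P(\zeta^j)-\alpha P(\zeta^{j+1})$. Add the firm nonexpansiveness inequalities of $P$ for the pairs $(\zeta,\zeta^j)$ and $(\zeta,\zeta^{j+1})$, with weights $1-\alpha$ and $\alpha$. This gives
\[
\|v\|^2\le\alpha(1-\alpha)\langle\Delta P,\Delta\zeta-\Delta P\rangle\le\frac{R\varepsilon}{4N^2}.
\]
The claim follows from $H(\zeta)=(1-\alpha)H(\zeta^j)+\alpha H(\zeta^{j+1})+(T-\Id)v$.
\end{proof}

For $\|A\|\le2$ and $\Gamma\ge3$, it follows that $O(1+\Gamma^{-1}\sqrt{R/\varepsilon})$ steps of height at most $\Gamma\varepsilon$ always suffice. In Theorem~\ref{thm:lp} we have $R=\Theta(2^n/\rho)$ and $\varepsilon=\Theta(2^n\rho)$, so $\Gamma^{-1}\sqrt{R/\varepsilon}=\Theta(n2^n)$. The two bounds thus agree up to a factor $O(n)$, which is $O(\log(R/\varepsilon))$.

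\section{Concluding Remarks}\label{sec:concl}

The local theory of \cite{ABH} cannot be completed to a polynomial global bound by improving the linesearch alone. With stepsizes in $[0,1]$, three second-order cones of dimension three already force a number of iterations exponential in the input length. Changing the directions does not give such a bound from all starting points either, as long as the steps have bounded height relative to the initial residual. Both results concern the worst case and are consistent with the good behavior on random instances reported in \cite{ABH}.

Several questions remain open. Our proof of Theorem~\ref{thm:main} uses $\alpha_k\le1$, and we do not know whether longer steps can give a polynomial bound in fixed dimension. We also do not know whether one or two second-order cones admit a similar example, or what the optimal exponent of $\kappa(M)$ is.

\end{document}
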